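# A Short Proof of the 1-D Location Error Bound for Spatially Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spatially hierarchical classification locates a device by binary search over imperfect classifiers. Tran and Pham bounded its expected error along one dimension for a uniformly distributed location. Their proof, which treats the classification errors as independent, evaluates a binomial sum and solves a recurrence. We give a proof that needs neither: it follows the nearest point that the search has not yet excluded and adds up the moves of this point. Besides the uniform location, we assume only that each answer is wrong with probability at most $\epsilon$, given the location and the earlier answers. This includes the original model. The same argument yields a slightly smaller bound, which is exact in that model.**

## I. Introduction

A fingerprint localization system estimates the position of a device from the signals that the device observes. To do this quickly, Tran and Pham [1] train $2^m-1$ binary classifiers for each coordinate, one per threshold, and consult only $m$ of them in a binary search. The search never backtracks, so it matters how far wrong answers can carry the estimate.

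Their main theorem [1, Proposition III.1] says that, for a location uniform in the unit interval and classifiers with error probability at most $\epsilon$, the expected error is at most

$$
E=\frac{\epsilon(1+2\epsilon)}{2(1+\epsilon)}+\frac{1-\epsilon}{2^m}-\frac{(1-\epsilon)^m}{2^{m+1}(1+\epsilon)}. \tag{1}
$$

Their derivation takes the errors to be independent of one another and of the location.

Our contribution is a simpler proof of this theorem, for all $m\ge1$ and $0\le\epsilon\le1$. We write the error of every run as one term per wrong answer plus a final rounding term. A single estimate handles all of these terms, and linearity of expectation finishes the proof. The argument uses only a conditional bound on the error probabilities, stated as (2) below, which is weaker than the independence used in [1]. It also explains formula (1): it is the exact error of the independent model with the rounding term counted twice.

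Earlier analyses are reviewed in §II, and the complete proof is in §III. In §IV, which the proof does not depend on, we examine tightness and show that the error assumption cannot simply be dropped. §V concludes.

## II. Related Work

Tran and Nguyen [2] used classifiers for localization in sensor networks and bounded the resulting error. The bound (1) is from [1], where it is derived in two stages. The first treats a location in an end cell by averaging the numerical value of the answer string over a binomial number of mistakes. The second conditions on the first answer, feeds the end-cell result into an inhomogeneous recurrence in $m$, and solves that recurrence. We know of no other proof of (1).

The closest other work is Wu's note [3] on binary search in a table of size $n$, where each comparison fails with probability $\epsilon$. Wu also uses two stages. One recurrence gives the worst-case expected error $\epsilon n$, and a second recurrence, which uses the first, gives the average $\epsilon n(0.5+\epsilon)/(1+\epsilon)$. Both are unrolled into infinite series, so this short calculation gives the first term of (1) but not the terms that depend on $m$. The fact that a first mistake costs on average half as much as a later mistake at the same depth is implicit in both [1] and [3], and we use it too.

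Charging a final loss to individual decisions is a standard idea that we borrow. It appears in the performance difference lemma of Kakade and Langford [4] and in the regret analysis of classifier trees by Beygelzimer, Langford, and Ravikumar [5]. Work on noisy binary search, such as [6], [7], has a different aim: it designs searches that recover from wrong answers by asking more queries. Our proof uses no result from any of these papers.

## III. Proposed Proof

Let the true coordinate $x$ be uniform in $[0,1]$. The classes are the intervals $[i/2^m,1]$ for $1\le i\le 2^m-1$, and the positioning algorithm of [1] can be described as follows. Start with $I_0=[0,1]$, and let $t_k$ denote the midpoint of $I_{k-1}$. For $k=1,\dots,m$, ask the classifier with threshold $t_k$ whether $x\ge t_k$. Let $I_k$ be the closed right half of $I_{k-1}$ if it answers yes, and the closed left half otherwise. The estimate is $\hat x=t_{m+1}$, the midpoint of $I_m$.

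### A. Error Model

Let $W_k=1$ if the $k$th answer is wrong and $W_k=0$ otherwise. We assume that

$$
\Pr(W_k=1\mid x,\ \text{first } k-1 \text{ answers})\le\epsilon,\qquad 1\le k\le m. \tag{2}
$$

The statement in [1] leaves the joint distribution of the errors implicit. Its proof makes each answer wrong with probability $\epsilon$, independently of the location and of the other errors, which is the case of equality in (2). Since no classifier is asked twice, (2) also holds whenever the classifiers err independently given $x$, with probabilities at most $\epsilon$ that may vary with the classifier and with $x$.

We write $q=1-\epsilon$, with $q^0=1$.

### B. The Nearest Remaining Point

Let $p_k$ be the point of $I_k$ nearest to $x$, so that $p_0=x$. For $1\le k\le m+1$, put

$$
c_k=|p_{k-1}-t_k|.
$$

Since $I_{k-1}$ has length $2^{1-k}$ and midpoint $t_k$, we have $c_k\le 2^{-k}$.

The points $x$ and $p_{k-1}$ are on the same side of $t_k$. A correct answer therefore keeps the half containing $p_{k-1}$, and $p_k=p_{k-1}$. A wrong answer keeps the other half, and $p_k=t_k$. Thus the walk $x=p_0,p_1,\dots,p_m,\hat x$ has steps of length $W_1c_1,\dots,W_mc_m,c_{m+1}$. It never turns back, because $p_k$ lies between $x$ and every point of $I_k$. Consequently,

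$$
|x-\hat x|=\sum_{k=1}^m W_kc_k+c_{m+1}. \tag{3}
$$

### C. Error Analysis

Fix $k\le m+1$. Divide $[0,1]$ into $2^{k-1}$ equal cells, and let $u_k$ be the distance from $x$ to the midpoint of its own cell. This distance depends only on $x$ and is uniform in $[0,2^{-k}]$.

If the first $k-1$ answers are correct, then $I_{k-1}$ is a cell containing $x$, so $c_k=u_k$. By (2), this event has probability at least $q^{k-1}$ given $x$. As $2^{-k}-c_k$ is never negative,

$$
\mathbb E[2^{-k}-c_k]\ \ge\ q^{k-1}\,\mathbb E[2^{-k}-u_k]=\frac{q^{k-1}}{2^{k+1}},
$$

that is,

$$
\mathbb E[c_k]\le w_k:=\frac1{2^k}-\frac{q^{k-1}}{2^{k+1}}. \tag{4}
$$

The value of $c_k$ is determined by $x$ and the first $k-1$ answers, so (2) gives $\mathbb E[W_kc_k]\le\epsilon\,\mathbb E[c_k]$ for $k\le m$. Taking expectations in (3), we get

$$
\mathbb E|x-\hat x|\le\epsilon\sum_{k=1}^m w_k+w_{m+1}. \tag{5}
$$

To compare this with (1), add a second copy of $w_{m+1}>0$ and sum the geometric series:

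$$
\begin{aligned}
\epsilon\sum_{k=1}^m w_k+2w_{m+1}
&=\epsilon\Big(1-\frac1{2^m}\Big)-\frac{\epsilon}{2(1+\epsilon)}\Big(1-\frac{q^m}{2^m}\Big)+\frac1{2^m}-\frac{q^m}{2^{m+1}}\\
&=\frac{\epsilon(1+2\epsilon)}{2(1+\epsilon)}+\frac{q}{2^m}-\frac{q^m}{2^{m+1}(1+\epsilon)}\;=\;E.
\end{aligned}
$$

This proves the theorem of Tran and Pham in the following slightly stronger form.

**Proposition III.1** (Expected 1-D Error)**.** *Let $m\ge1$ and $0\le\epsilon\le1$. If $x$ is uniform in $[0,1]$ and the answers satisfy (2), then binary search over the $2^m-1$ classes returns an estimate with*

$$
\mathbb E|x-\hat x|\ \le\ E-\frac{2-(1-\epsilon)^m}{2^{m+2}}\ <\ E, \tag{6}
$$

*where $E$ is given by (1).*

## IV. Evaluation of the Bound

### A. Tightness

Suppose that (2) holds with equality, as in the model of [1]. Then $\mathbb E[W_kc_k]=\epsilon\,\mathbb E[c_k]$, and given $x$, the first $k-1$ answers are all correct with probability exactly $q^{k-1}$. If one of them is wrong, $x$ is not interior to $I_{k-1}$, so $p_{k-1}$ is an endpoint and $c_k=2^{-k}$. Hence (4) and (5) are equalities, and the first bound in (6) is attained for every $m$ and $\epsilon$.

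As a check, take $m=1$. The mean error is $1/8$ after a correct answer and $1/2$ after a wrong one. This gives $(1+3\epsilon)/8$ overall, which equals $\epsilon w_1+w_2$.

### B. Role of the Error Model

No proof can obtain (1) from the error rates of the individual classifiers alone. Fix $0<\epsilon<1$, and let all classifiers be wrong on one event $B$ of probability $\epsilon$ and correct outside it. On $B$, the search reaches the end cell farthest from $x$, with error $\max(x,1-x)-2^{-m-1}$. Consider two choices of $B$:

- $B$ is independent of $x$. Each classifier then has error probability $\epsilon$ at every location, but the errors are correlated. The mean of $\max(x,1-x)$ given $B$ is $3/4$.
- $B$ is the event $\min(x,1-x)\le\epsilon/2$. The answers are then deterministic, hence independent, given $x$, but the error probability is $\epsilon$ only on average over $x$. The mean of $\max(x,1-x)$ given $B$ is $1-\epsilon/4>3/4$.

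In both cases the expected error is at least $\epsilon(3/4-2^{-m-1})$. This exceeds $E$ for large $m$, because

$$
\lim_{m\to\infty}E=\frac{\epsilon(1+2\epsilon)}{2(1+\epsilon)}<\frac{3\epsilon}{4}.
$$

The theorem must therefore be read with an error model, such as the one in its original proof or the more general (2).

### C. Remarks

Proposition III.1 concerns one coordinate. If its hypotheses hold for both coordinates, with bounds $E_X$ and $E_Y$, the triangle inequality bounds the expected Euclidean error by $E_X+E_Y$.

The expression $\sqrt{E_X^2+E_Y^2}$, given as a corollary in [1], bounds the norm of the vector of expected coordinate errors. It need not bound the expected Euclidean error. To see this, let the location be uniform in the unit square and let all answers be independent fair coin flips, so that $\epsilon=1/2$. As $m\to\infty$, the expression tends to $\sqrt2/3$. The expected Euclidean error tends to $\mathbb E\|Z\|$, where $Z=(|U-U'|,|V-V'|)$ and $U,U',V,V'$ are independent and uniform in $[0,1]$. Since $Z$ is not confined to a ray, Jensen's inequality is strict, and $\mathbb E\|Z\|>\|\mathbb EZ\|=\sqrt2/3$.

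## V. Conclusions

The error of a binary search without backtracking is the distance traveled by the nearest remaining point, plus a last step to the center of the final cell. For a uniform location and conditional error probabilities at most $\epsilon$, averaging these steps proves the bound of Tran and Pham, with no separate end-cell analysis, binomial sum, or recurrence. It also gives the best possible bound under these assumptions. Identity (3) holds for every location and every sequence of answers, so it may be useful for other location distributions and error models as well.
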